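\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm,float,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Minimax estimation of the distribution of leading eigenvalues in a population of exchangeable graphs, and the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $N$ independent graphs on $n$ vertices. Each is drawn from its own random kernel, with iid vertex positions and a known degree scale $d\in[1,n]$. We study the minimax Wasserstein risk for estimating the joint distribution of the $c\ge3$ largest eigenvalues of the kernel. Suppose that the kernels have arbitrary rank and that these eigenvalues lie in a fixed interval $[\tau,a]$, with $0<\tau<a\le1/(2c)$. If $d\tau^2/a$ exceeds $1$ by a fixed margin, the risk has order
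$N^{-1/c}+(n\log(2+Nn^{-c/2}))^{-1/2}+n^{-1}$, whatever the value of $d$. If it falls short of $1$ by a fixed margin, the risk has order $1/\log(2N)+1/n$. For kernels of rank at most $c$, with no condition on the eigenvalues, the risk has the order of the first expression plus $1/(\sqrt d\log(2N))$. These rates hold for all $N$ and $n$. They are attained by a mixture of stochastic block models fitted to cycle counts. We do not claim that the fit can be computed in polynomial time.
\end{abstract}
\end{frontmatter}

\section{Introduction.}
The networks in a data set rarely share one set of parameters. Communities are larger or more cohesive in some networks than in others, and a generative model has to reproduce this variation. Ferguson and Meyer \cite{FM} proposed to measure the variation through the $c$ largest adjacency eigenvalues, and to model it by a stochastic block model whose parameters are drawn from a distribution $J$. They estimate $J$ from two moments of the observed eigenvalues, or by a kernel density estimate. Their experiments reveal a critical sample size, past which the noise inside each graph exceeds the bandwidth that the sample would support.

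This leaves a basic question open. How accurately can \emph{any} method learn the spectral distribution of a population from $N$ graphs on $n$ vertices? We answer it up to constant factors, for graphs with iid latent vertex positions and for $c\ge3$. We treat two classes of populations. In the first, the kernels are arbitrary except that their $c$ largest eigenvalues lie in a fixed interval $[\tau,a]\subset(0,1/(2c)]$. In the second, the kernels have rank at most $c$ and their eigenvalues are unrestricted.

Two ideas lead to the answer. (1) Cycle counts give exactly unbiased estimates of traces of polynomials of the kernel. (2) Although long cycle counts are very noisy, the noise cancels in a linear combination whose polynomial is bounded on the union of an interval and a small complex disc. The radius of this disc is the Kesten--Stigum threshold.

\section{State of the Art.}
Models for populations of networks include the Fr\'echet mean families of Lunag\'omez, Olhede and Wolfe \cite{LOW} and the random parameter block models of \cite{FM}. The latter work relies on the central limit theorem of Chakrabarty, Chakraborty and Hazra \cite{CCH}, which requires growing degrees, and gives no risk bounds. Recent work on collections of graphs treats the estimation of a common graphon \cite{SR} and two-sample testing without vertex correspondence \cite{Dan}. Le Minh \cite{LM} studies contextual two-community models with edge propensities drawn from a discrete law. There the recovery threshold governs how many networks are needed to estimate a covariance. We are not aware of earlier minimax rates for the full distribution of the leading eigenvalues.

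The closest results concern coins. Suppose that each of $N$ coins has a random bias and is tossed $n$ times. Tian, Kong and Valiant \cite{TKV} showed that the optimal Wasserstein error for the law of the bias has order $1/n$ when $N$ is large. Vinayak, Kong, Valiant and Kakade \cite{VKVK} obtained the rate $(n\log N)^{-1/2}$ in an intermediate range. Both terms reappear here. For graphs, however, the parameter is a nonlinear function of an infinite-dimensional kernel, and the noise has no known distribution that could be deconvolved.

For one sparse graph with two symmetric communities, Mossel, Neeman and Sly \cite{MNS} proved that cycle counts estimate the parameters above the Kesten--Stigum threshold, and that no consistent estimator exists below it. We use a version of their second moment calculation. Self-avoiding paths reach the same threshold in community detection \cite{Mas,HS}. The region made of an interval and a disc is familiar from the non-backtracking spectrum \cite{BLM}.

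Several tools are borrowed. Subgraph counts serve as moment estimators in \cite{BCL}, and Kong and Valiant \cite{KV} estimate the spectrum of a covariance matrix from cycles. Unbiased estimation of approximating polynomials, with moment matching for lower bounds, goes back to \cite{LNS,CL}. Our expansion is a form of the decomposition of generalized $U$-statistics in \cite{JN}. The dyadic bound for the Wasserstein distance follows Dudley \cite{Dud}.

\section{Main Contributions.}
Theorem \ref{thm:KS} concerns kernels of arbitrary rank whose $c\ge3$ leading eigenvalues lie in $[\tau,a]\subset(0,1/(2c)]$. It shows that the Kesten--Stigum threshold, with its exact constant, separates two minimax rates. At a fixed distance above the threshold, graphs of bounded average degree give the same rate as dense graphs. Up to the critical sample size $N\asymp n^{c/2}$, they give the same rate as observing the kernels themselves. At a fixed distance below the threshold, the risk decays only logarithmically in $N$.

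Theorem \ref{thm:rank} gives the minimax rate for kernels of rank at most $c$, again with $c\ge3$. This class contains all block models with $c$ communities, however weak or small. In the worst case, weak communities are resolved to precision $1/(\sqrt d\log N)$, a factor $\log N$ below the threshold for one graph.

The main tool is Lemma \ref{lem:var}, a variance bound for combinations of cycle counts. It allows cycles of length proportional to $n$, and it needs no community recovery, eigenvalue gap or smoothness of the kernel.

\section{Notations.}
A graph has vertex set $\{1,\dots,n\}$ and adjacency matrix $\bm A$. We write $\sigma_c(\bm A)$ for its $c$ largest eigenvalues. The Euclidean norm is $|\cdot|$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and $\sinc u=(\sin u)/u$. The Wasserstein distance $W_1$ and the total variation distance $\TV$ have their usual meanings. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and never depend on $N$, $n$ or $d$.

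\subsection{Kernel probability measures}
A \emph{kernel} is a symmetric measurable function $f:[0,1]^2\to[0,1]$. Its integral operator is $L_f$, and its rank is the rank of $L_f$. Let
\[
\bth(f)=(\theta_1(f),\dots,\theta_c(f))
\]
list the $c$ largest positive eigenvalues of $L_f$ in decreasing order, padded with zeros if necessary. Since $f\ge0$, we have $\theta_1(f)=\|L_f\|$.

\begin{Definition}
Fix a known $\omega_n\in[1/n,1]$ and put $d=n\omega_n$. A graph has law $\mu_f$ if it is generated as follows. Draw $\xi_1,\dots,\xi_n$ iid uniformly in $[0,1]$. Then join each pair $u<v$ independently with probability $\omega_nf(\xi_u,\xi_v)$.
\end{Definition}

\begin{Remark}
In \cite{FM} the positions are the grid points $i/n$. We use iid positions, so the vertex labels carry no information. In the regime of \cite{CCH}, $d\,\bth(f)$ is the leading term of $\sigma_c(\bm A)$. Thus $|\bth(f)-\bth(f')|$ is the normalized kernel version of the truncated spectral pseudometric of \cite{FM}.
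\end{Remark}

\subsection{Stochastic block models}
A \emph{block model} is a kernel that is constant on the products of finitely many intervals partitioning $[0,1]$. We write $s_i$ for the lengths of the intervals and $p_i$ for the values on the diagonal blocks. If the other blocks vanish, the nonzero eigenvalues are the nonzero numbers $s_ip_i$.

\section{Random parameter models}
Let $J$ be a probability measure on kernels, and put $\mu_J=\int\mu_f\,dJ(f)$. Let $H_J$ be the law of $\bth(f)$ when $f\sim J$. We observe $G^{(1)},\dots,G^{(N)}$ iid with law $\mu_J$.

\begin{Definition}
The minimax risk of a class $\cF$ of kernels is
\[
\cR(\cF)=\inf_{\hat H}\ \sup_{J:\,J(\cF)=1}\E\,W_1(\hat H,H_J),
\]
where $\hat H$ ranges over probability measures on $\R^c$ computed from the sample.
\end{Definition}

The two classes and the basic rate are
\[
\cF_{\tau,a}=\{f:\tau\le\theta_c(f)\le\theta_1(f)\le a\},\qquad
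\cF_c=\{f:\operatorname{rank}f\le c\},
\]
\[
\varepsilon_{N,n}=N^{-1/c}+\frac1{\sqrt{nL}}+\frac1n,\qquad L=\log\Big(2+\frac N{n^{c/2}}\Big).
\]

\begin{theorem}\label{thm:KS}
Fix $c\ge3$, $0<\tau<a\le1/(2c)$ and $\delta\in(0,1)$. For all $N\ge1$, $n\ge2$ and $1\le d\le n$,
\begin{align}
\cR(\cF_{\tau,a})&\asymp\varepsilon_{N,n}&&\text{if }d\tau^2\ge(1+\delta)a,\tag{A}\\
\cR(\cF_{\tau,a})&\asymp\frac1{\log(2N)}+\frac1n&&\text{if }d\tau^2\le(1-\delta)a.\tag{B}
\end{align}
The implied constants depend only on $c,\tau,a,\delta$.
\end{theorem}

\begin{theorem}\label{thm:rank}
Fix $c\ge3$. For all $N\ge1$, $n\ge2$ and $1\le d\le n$,
\begin{equation}
\cR(\cF_c)\asymp\varepsilon_{N,n}+\frac1{\sqrt d\,\log(2N)}.\tag{C}
\end{equation}
The implied constants depend only on $c$.
\end{theorem}

\noindent\textbf{Proof of Theorems \ref{thm:KS} and \ref{thm:rank}.} The upper bounds are proved in \ref{app:upper} and the lower bounds in \ref{app:lower}.
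\medskip

We refer to the three situations as cases (A), (B) and (C). All lower bounds hold already for mixtures of block models with at most $c$ communities. In adjacency units, the leading eigenvalues in Theorem \ref{thm:KS} range from $\lambda_-=d\tau$ to $\lambda_+=da$. The boundary is therefore $\lambda_-^2=\lambda_+$, which is the Kesten--Stigum threshold.

\section{Estimating the distribution from cycles}
\subsection{Unbiased spectral statistics}
Let $k_1,\dots,k_r\ge3$ have sum $k\le n$. Consider the injective maps from the disjoint union of the cycles $C_{k_1},\dots,C_{k_r}$ into $\{1,\dots,n\}$. Define $U[x^{k_1},\dots,x^{k_r}]$ to be $\omega_n^{-k}$ times the fraction of these maps that send every edge to an edge of the graph. Extend $U$ multilinearly to real polynomials divisible by $x^3$. Since the positions are iid,
\begin{equation}\label{eq:unb}
\E_{\mu_f}U[P_1,\dots,P_r]=\prod_{i=1}^r\tr P_i(L_f).
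\end{equation}
For $0<\rho\le2$, put $\Omega_\rho=[-2,2]\cup\{z\in\mathbb C:|z|\le\rho\}$.

\begin{Lemma}\label{lem:var}
Let $0<a\le1$, $\delta>0$ and $0<\rho\le2$ satisfy $d\rho^2\ge(1+\delta)a$, and let $\theta_1(f)\le a$. For $1\le i\le r$, let $(P_{i,y})_{y\in I_i}$ be a finite family of real polynomials that are divisible by $x^3$ and have degree at most $D\le\kappa n$. Put $M_i=\max_{z\in\Omega_\rho}\sum_y|P_{i,y}(z)|$. Then, under $\mu_f$, every $h:I_1\times\dots\times I_r\to[-1,1]$ satisfies
\[
\Big\|\sum_{y_1,\dots,y_r}h(y_1,\dots,y_r)\,U[P_{1,y_1},\dots,P_{r,y_r}]\Big\|_2\le Ce^{CD^2/n}M_1\cdots M_r.
\]
The constants depend only on $r,a,\delta,\rho$. If $f$ has rank at most $c$, they can be chosen to depend only on $r,a,\delta,c$.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{lem:var}.} See \ref{app:var}.

\subsection{The estimator}\label{sec:est}
The resolution of the estimator is $1/D$, where $D$ is a power of two. Let $\psi(u)$ be the multiple of $\sinc^4(u/4)$ with integral one. Its Fourier transform is supported in $[-1,1]$. Poisson summation and a direct estimate give
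\begin{equation}\label{eq:psi}
\sum_{y\in\mathbb Z}\psi(u-y)=1\quad(u\in\R),\qquad
|\psi(u)|\le\frac{Ce^{|\operatorname{Im}u|}}{(1+|u|)^4}\quad(u\in\mathbb C).
\end{equation}
We also need an integer $K$ and a cutoff $\chi$ that vanishes to order at least three at $0$ and maps $[-2,2]$ into $[0,1]$.

In case (C), take $K=c$ and $\chi(x)=(1-\sinc^2(Dx))^2$.

In cases (A) and (B), put $\rho_0=\tau\sqrt{(1+\delta/2)/(1+\delta)}$ and $K=\lfloor\rho_0^{-2}\rfloor$. Take for $\chi$ the polynomial constructed in \ref{app:classic}, which satisfies
\begin{equation}\label{eq:chi}
1-\chi\le e^{-2D}\text{ on }[\tau,1],\qquad
|\chi(z)|\le e^{-2D}\text{ for }|z|\le\rho_0,\qquad
|\chi(z)|\le e^{CD}\text{ for }|z|\le4.
\end{equation}

For a label $y\in Y=\{1,\dots,2D-1\}$, put $\varphi_y(x)=\chi(x)\psi(Dx-y)$. For $\bm y\in Y^k$ with $1\le k\le K$, the product $\varphi_{\bm y}=\varphi_{y_1}\cdots\varphi_{y_k}$ is entire and bounded by $e^{CD}$ on $|z|\le4$. By Cauchy's estimates, for a large constant $C_1$ its Taylor polynomial $P_{\bm y}$ of degree $C_1D$ satisfies
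\begin{equation}\label{eq:taylor}
|P_{\bm y}(z)-\varphi_{\bm y}(z)|\le e^{-D}\qquad(|z|\le2).
\end{equation}
Let $s(\bm y)$ list the $c$ largest of the numbers $y_i/D$, padded with zeros. This is a point of the grid $\{0,1/D,\dots,2-1/D\}^c$. For a function $g$ on the grid, define
\begin{align}
\Delta g(\bm y)&=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}g(s(\bm y_S)),\notag\\
T(g)&=g(0)+\sum_{k=1}^K\frac1{k!}\sum_{\bm y\in Y^k}\Delta g(\bm y)\sum_\pi m_\pi\,U\big[(P_{\bm y_B})_{B\in\pi}\big].\label{eq:T}
\end{align}
Here $\pi$ ranges over the partitions of $\{1,\dots,k\}$, and $m_\pi=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$. Thus $T$ is a signed measure on the grid, computed from one graph. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,2]^c$ that vanish at $0$.

\begin{algorithm}[H]
\caption{Fitting a random parameter block model}\label{alg}
\begin{algorithmic}[1]
\Require Graphs $G^{(1)},\dots,G^{(N)}$, the scale $\omega_n$, and $D,K,\chi$.
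\State Compute $T$ for each graph, and let $\bar T$ be the average.
\State Among finite mixtures of block models with rational parameters and any number of blocks, choose $\hat J$ that minimizes $\sup_{g\in\mathcal L}|\bar T(g)-\int g\,dH_{\hat J}|$ to within $1/D$.
\State Return $\hat J$ and $\hat H=H_{\hat J}$.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:risk}
Let $c\ge3$ and $D\le\kappa n$. In each of the three cases, uniformly over $J$ supported on the corresponding class,
\[
\E\,W_1(\hat H,H_J)\le\frac CD\Big(1+\sqrt{\frac{D^c}N}\;e^{CD^2/n}\,\Gamma\Big),\qquad
\Gamma=\begin{cases}1&\text{in case (A)},\\ e^{CD}&\text{in case (B)},\\ 1+e^{CD/\sqrt d}\min(d,D)^{-1/4}&\text{in case (C)}.\end{cases}
\]
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{lem:risk}.} See \ref{app:upper}.

\section{Regimes of sample size}
Case (A) has three regimes. In the \emph{small sample regime}, $N\le n^{c/2}$, the risk has order $N^{-1/c}$. This is the minimax rate for direct observations of $\bth(f)$. In the \emph{medium sample regime}, $n^{c/2}\le N\le e^n$, the risk has order $(nL)^{-1/2}$. The noise inside each graph now dominates, but further graphs still help. In the \emph{large sample regime}, $N\ge e^n$, the risk has order $1/n$. The lower bound here comes from two populations that generate exactly the same law on graphs.

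A critical sample size, which \cite{FM} observed for one estimator, is therefore a feature of the estimation problem in our model. It marks a change of rate, while the final limit on accuracy is reached only at exponentially large $N$.

In case (C), when $N\ge n^c$, the rate takes the form
\[
\frac1{m\sqrt d}+\frac1{\sqrt{mn}},\qquad m=\min(n,\log N).
\]
Weak communities are the main obstacle while $m\le n/d$. After that, the main obstacle is the sampling of the vertices.

\section{Conclusions}
For the two classes considered and $c\ge3$, the accuracy with which a population of exchangeable graphs can be learned in the spectral metric is determined up to constants. A random parameter block model attains it, even when the population contains no block models.

The estimator needs $\omega_n$ and the parameters of the class. It also counts long cycles, and we do not know a polynomial time method with the same risk. The theorems do not cover the window $d\tau^2/a\to1$, or kernels of unbounded rank whose leading eigenvalues may approach zero.

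\appendix
\begin{center}\textbf{Appendix}\end{center}
\ref{app:classic} collects standard facts. \ref{app:var} proves the variance bound. \ref{app:upper} and \ref{app:lower} prove the upper and lower bounds on the risk.

\section{Classical results}\label{app:classic}
\noindent\textbf{Bernstein's inequality.} If $\deg P\le D$ and $t\ge0$, then
\begin{equation}\label{eq:bern}
\max_{[-1,1]}|P^{(t)}|\le(CD)^t\max_{[-2,2]}|P|.
\end{equation}
Indeed, Bernstein's growth lemma gives $|P(z)|\le e^{CD\varrho}\max_{[-2,2]}|P|$ within distance $\varrho$ of $[-1,1]$. Cauchy's estimate with $\varrho=t/D$ gives \eqref{eq:bern}.

\medskip\noindent\textbf{Divided differences.} The divided difference of $x^k$ at the nodes $x_0,\dots,x_t$ is the sum of all monomials of degree $k-t$ in these nodes. For nodes in $[-1,1]$, possibly repeated, $|P[x_0,\dots,x_t]|\le\max_{[-1,1]}|P^{(t)}|/t!$.

\medskip\noindent\textbf{The little Grothendieck theorem} \cite[Section 5]{Pis}. Let $I$ be finite, and let $u$ be a linear map from $\ell_\infty(I)$ to a real Hilbert space. There is a probability measure $\nu$ on $I$ such that $\|uh\|\le\sqrt{\pi/2}\,\|u\|\,\|h\|_{L^2(\nu)}$ for all $h$.

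\medskip\noindent\textbf{Matching moments} (see \cite{KV}). For each $m\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $m$ moments and
\begin{equation}\label{eq:mm}
W_1(\nu_0,\nu_1)\ge\kappa/m.
\end{equation}
One may take $\nu_i$ to be the law of $\cos(\pi(2k+i)/(m+1))$, with $k$ uniform in $\{0,\dots,m\}$. The moments agree because both sets of angles integrate trigonometric polynomials of degree $m$ exactly. A fixed fraction of the mass of $\nu_1$ lies at distance at least $\kappa/m$ from the support of $\nu_0$.

\medskip\noindent\textbf{Mergelyan's theorem and the cutoff.} On a compact subset of $\mathbb C$ with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply this on $\Omega_{\rho_0}$ to the function that vanishes on the disc and on $[-2,0]$, equals $0.998$ on $[\tau,2]$, and is linear on $[\rho_0,\tau]$. Take the real parts of the coefficients of a close approximation, subtract its value at $0$, and square. This gives a fixed real polynomial $w$, divisible by $x^2$, with
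\[
0\le w\le1\text{ on }[-2,2],\qquad w\ge0.99\text{ on }[\tau,1],\qquad|w(z)|\le0.01\text{ for }|z|\le\rho_0.
\]
Set $\chi=\sum_{i=2D}^{4D}\binom{4D}iw^i(1-w)^{4D-i}$. This polynomial is divisible by $x^4$ and maps $[-2,2]$ into $[0,1]$. Both $|\chi|$ on the disc and $1-\chi$ on $[\tau,1]$ are at most $(4\cdot0.01\cdot1.01)^{2D}$. Also $|\chi|\le(1+2|w|)^{4D}$ everywhere. This proves \eqref{eq:chi}.

\section{Proof of Lemma \ref{lem:var}}\label{app:var}
Write $\omega=\omega_n$. For a polynomial $P=\sum_kb_kx^k$, write $\|P\|=\max_{\Omega_\rho}|P|$. Cauchy's estimate gives $|b_k|\le\rho^{-k}\|P\|$.

\subsection*{Step 1: Preliminaries}
Let $\vartheta_i$ be the nonzero eigenvalues of $L_f$, of either sign, with orthonormal eigenfunctions $r_i$. Bessel's inequality, applied to $f(x,\cdot)$, gives
\begin{equation}\label{eq:bessel}
\sum_i\vartheta_i^2r_i(x)^2\le1,\qquad\text{and hence}\qquad\sum_i\vartheta_i^2\le1.
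\end{equation}
So the functions $\tilde r_i=|\vartheta_i|^{1/2}r_i$ satisfy $\int\tilde r_i^2\le1$ and $\int\tilde r_i^4\le1$. Let $f^{(g)}$ be the kernel of $L_f^g$. For $g\ge2$ we have $f^{(g)}(x,y)=\langle f(x,\cdot),L_f^{g-2}f(y,\cdot)\rangle$. Together with $f\le1\le a^{-1}$, this gives
\begin{equation}\label{eq:power}
0\le f^{(g)}\le a^{g-2}\qquad(g\ge1).
\end{equation}

We call some indices $i$ \emph{large} and write
\begin{equation}\label{eq:split}
f^{(g)}(x,y)=f_0^{(g)}(x,y)+\sum_{i\text{ large}}\vartheta_i^{g-1}\cdot\vartheta_ir_i(x)r_i(y).
\end{equation}
For the assertion about rank at most $c$, all indices are large and $f_0^{(g)}=0$. For the general assertion, $i$ is large if $|\vartheta_i|>\rho/2$. Then \eqref{eq:bessel} shows that there are at most $4/\rho^2$ large indices, that $|f_0^{(1)}|\le1+2/\rho$, and that $|f_0^{(g)}|\le(\rho/2)^{g-2}$ for $g\ge2$. For $g\ge3$ the identity and the bound hold on the diagonal as well. In both situations, with constants as in the lemma,
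\begin{equation}\label{eq:small}
\#\{\text{large }i\}\le C,\qquad\sum_{g\ge1}(g+1)^2\rho^{-g}\sup|f_0^{(g)}|\le C.
\end{equation}

Put $Z_{uv}=A_{uv}/\omega-f(\xi_u,\xi_v)$. Given the positions, these variables are independent and centered, with variances at most $f(\xi_u,\xi_v)/\omega$.

\subsection*{Step 2: Expansion into shapes}
Expand the product of $A_{uv}/\omega=f(\xi_u,\xi_v)+Z_{uv}$ along a cycle of length $k$. At each vertex $v$ that meets no $Z$-edge, insert $\mathrm{Id}=\E_v+(\mathrm{Id}-\E_v)$, where $\E_v$ integrates out $\xi_v$. Call a vertex \emph{active} if it meets a $Z$-edge or receives $\mathrm{Id}-\E_v$. The active vertices and the $Z$-edges form a graph, which we call the \emph{shape}. It is empty, or the whole cycle, or a union of $\ell\ge1$ paths, some of which may be single vertices.

We record a shape of the last kind as an ordered list $F=(e_1,\dots,e_\ell)$. Path $s$ has $e_s\ge0$ edges and runs from $u_s$ to $v_s$, and $u_{\ell+1}=u_1$. A gap of $g_s\ge1$ edges between $v_s$ and $u_{s+1}$ contributes $f^{(g_s)}(\xi_{v_s},\xi_{u_{s+1}})$. A term of the expansion with one marked path corresponds bijectively to a sequence $(e_1,g_1,\dots,e_\ell,g_\ell)$ with sum $k$, together with one of $k$ positions for $u_1$. Each sequence therefore has weight $k/\ell$. Accordingly, define
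\[
T_\emptyset(P)=\tr P(L_f),\qquad T_{C_k}(P)=b_k\prod_{uv\in C_k}Z_{uv},
\]
\[
T_F(P)=\frac1\ell\prod_{uv\in F}Z_{uv}\cdot\Pi\Big[\sum_{g_1,\dots,g_\ell\ge1}k\,b_k\prod_{s=1}^\ell f^{(g_s)}(\xi_{v_s},\xi_{u_{s+1}})\Big],\qquad k=\sum_s(e_s+g_s).
\]
Here $\Pi$ is the product of $\mathrm{Id}-\E_v$ over the isolated vertices of $F$. Only shapes with at most $D$ vertices contribute.

The restriction of a uniform injective map to the active vertices is again uniform. Hence
\begin{equation}\label{eq:exp}
U[P_1,\dots,P_r]=\sum_{F_1,\dots,F_r}\Av\prod_{i=1}^rT_{F_i}(P_i),
\end{equation}
where $\Av$ averages over the injective placements of $F_1\sqcup\dots\sqcup F_r$ in $\{1,\dots,n\}$.

\subsection*{Step 3: One shape}
Put $\beta^2=a/(\omega\rho^2)$. We claim that $\|T_F(P)\|_2\le\alpha_F\|P\|$, where
\begin{equation}\label{eq:alpha}
\alpha_\emptyset=C,\qquad\alpha_{C_k}=C\beta^k,\qquad
\alpha_{(e_1,\dots,e_\ell)}=\frac{(CD)^\ell}{\ell!}\prod_{s=1}^\ell(e_s+1)^2\beta^{e_s}.
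\end{equation}
The Schwarz lemma gives $|P(x)|\le\|P\|\min(1,x^2/\rho^2)$ on $[-1,1]$. So $|\tr P(L_f)|\le\|P\|\min(\operatorname{rank}f,\rho^{-2})$, which is the first bound. The second follows from $\E\prod Z_{uv}^2\le\omega^{-k}a^{k-2}$.

For the third, insert \eqref{eq:split} in each gap. Fix the $t$ gaps that use a large index, and let $x_1,\dots,x_t$ be the corresponding eigenvalues. Fix also the lengths $g_s$ of the other gaps, which we call small. Let $m=\sum_se_s+\sum_{s\text{ small}}g_s$. We sum over the lengths of the $t$ large gaps \emph{before} taking absolute values. The result is the scalar
\[
\Lambda=\sum_{n_1,\dots,n_t\ge1}k\,b_k\,x_1^{n_1-1}\cdots x_t^{n_t-1},\qquad k=m+n_1+\dots+n_t.
\]
Put $R(z)=\sum_{k\ge m}b_kz^{k-m}$. Splitting $k=m+(k-m)$ gives
\[
\Lambda=m\,R[0,x_1,\dots,x_t]+R'[x_1,\dots,x_t],
\]
where the last term is absent when $t=0$. For $z\in\Omega_\rho$ with $|z|\ge\rho$,
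\[
|R(z)|=|z|^{-m}\Big|P(z)-\sum_{k<m}b_kz^k\Big|\le(m+1)\rho^{-m}\|P\|.
\]
The maximum principle extends this bound to the disc. By \eqref{eq:bern}, and since $t\le\ell\le D$,
\begin{equation}\label{eq:Lambda}
\frac{|\Lambda|}\ell\le\frac{m+t}\ell\,\frac{(CD)^t}{t!}(m+1)\rho^{-m}\|P\|\le\frac{(CD)^\ell}{\ell!}(m+1)^2\rho^{-m}\|P\|.
\end{equation}

We next bound the random variable that multiplies $\Lambda/\ell$. We may drop $\Pi$, which is a contraction, and bound each small gap by $\sup|f_0^{(g_s)}|$. Up to sign, each large gap places one factor $\tilde r_i$ at each of its ends. What remains is a product of independent variables, one for each path. An isolated vertex carries at most two factors $\tilde r_i$, so its second moment is at most $1$. A path with $e\ge1$ edges carries at most one such factor at each end. By \eqref{eq:power}, its second moment is at most $\omega^{-e}a^{e-2}$. The $L^2$ norm is therefore at most
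\[
a^{-\ell}\prod_s(a/\omega)^{e_s/2}\prod_{s\text{ small}}\sup|f_0^{(g_s)}|.
\]
Multiply by \eqref{eq:Lambda}, and use $m+1\le\prod_s(e_s+1)\prod_{s\text{ small}}(g_s+1)$. By \eqref{eq:small}, the sum over all the choices that were fixed costs a factor $C^\ell$. This proves \eqref{eq:alpha}.

\subsection*{Step 4: Several shapes}
Fix $F_1,\dots,F_r$, placed on disjoint vertex sets, and put
\[
X=\sum_{y_1,\dots,y_r}h(y_1,\dots,y_r)\prod_iT_{F_i}(P_{i,y_i}).
\]
The map $h_i\mapsto T_{F_i}(\sum_yh_i(y)P_{i,y})$ from $\ell_\infty(I_i)$ to $L^2$ has norm at most $\alpha_{F_i}M_i$. By the little Grothendieck theorem, it has norm at most $2\alpha_{F_i}M_i$ on $L^2(\nu_i)$ for some probability measure $\nu_i$. The $r$ factors are independent, so $X$ is the image of $h$ under the tensor product of these Hilbert space operators. Thus $\|X\|_2\le2^r\prod_i\alpha_{F_i}M_i$.

Let $F=F_1\sqcup\dots\sqcup F_r$ have $v$ vertices. The variable $X$ is the product of the $Z$'s on the edges of $F$ and a function of the positions that is centered in each isolated vertex. Two placements with different edge sets are orthogonal, by conditioning on the positions. Two placements with equal edge sets and different vertex sets are also orthogonal, by integrating out an isolated vertex used by only one of them. Therefore
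\[
\|\Av X\|_2^2\le\frac{|\operatorname{Aut}F|}{n(n-1)\cdots(n-v+1)}\,\|X\|_2^2.
\]
Let $\ell_i$ be the number of paths of $F_i$, and let $\ell=\sum_i\ell_i$. Then $|\operatorname{Aut}F|\le r!\,2^\ell\ell!\prod_{i:F_i=C_k}2k$, and $\ell!\le r^\ell\prod_i\ell_i!$. The denominator is at least $n_*^v$, where $n_*=n-rD$. Choose $\kappa$ so small that $n_*\ge n/2$ and $\gamma^2:=\beta^2/n_*\le1/(1+\delta/2)$. This is possible because $d\rho^2\ge(1+\delta)a$, and it is the only use of that hypothesis.

Now sum over the shapes in \eqref{eq:exp} with the triangle inequality. The norm in the lemma is at most $CS^rM_1\cdots M_r$, where
\[
S=1+\sum_{k\ge3}\sqrt{2k}\,\gamma^k+\sum_{\ell\ge1}\frac1{\sqrt{\ell!}}\Big(\frac{CD}{\sqrt n}\sum_{e\ge0}(e+1)^2\gamma^e\Big)^\ell.
\]
The series in $\gamma$ are bounded, and Cauchy--Schwarz gives $\sum_\ell x^\ell/\sqrt{\ell!}\le\sqrt2\,e^{x^2}$. Hence $S\le Ce^{CD^2/n}$. \done

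\section{Upper bounds}\label{app:upper}
Steps 1 and 2 prove Lemma \ref{lem:risk}. Step 3 chooses $D$.

\subsection*{Step 1: Bias}
Fix $f$ in the class and $g\in\mathcal L$. We show that
\begin{equation}\label{eq:bias}
|\E_{\mu_f}T(g)-g(\bth(f))|\le C/D.
\end{equation}
Round each nonzero eigenvalue $x$ of $L_f$ independently, as follows. Draw $y\in\mathbb Z$ with probability $\psi(Dx-y)$. If $y\in Y$, keep this label with probability $\chi(x)$; otherwise discard it. Let $\cP$ be the collection of labels that are kept. By \eqref{eq:psi}, $\E|y/D-x|\le C/D$.

In case (C), give a discarded label the value $0$. Then each rounded value is within $C/D$ of $\max(x,0)$ in mean, because $|x|(1-\chi(x))\le2/D$. Sorting is a contraction in the supremum norm, so
\begin{equation}\label{eq:round}
\E|s(\cP)-\bth(f)|\le C/D.
\end{equation}
Moreover $|\cP|\le c=K$.

In cases (A) and (B), at most $K$ eigenvalues have modulus greater than $\rho_0$. Let $X$ count the other eigenvalues whose labels are kept. By \eqref{eq:chi}, the Schwarz lemma and \eqref{eq:bessel}, $\E X\le e^{-2D}/\rho_0^2$. The $c$ largest eigenvalues lie in $[\tau,1]$, so each is discarded with probability at most $C/D$. If none of them is discarded and $X=0$, each coordinate of $s(\cP)-\bth(f)$ is bounded by the largest of at most $K$ rounding errors. So \eqref{eq:round} holds again.

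M\"obius inversion gives $g(s(\cP))=\sum_{S\subseteq\cP}\Delta g(S)$, and $|\Delta g(S)|\le C2^{|S|}$. Terms with $|S|>K$ do not occur in case (C). In the other cases, their total expectation has modulus at most
\[
C\,\E\big[3^{K+X}\mathbf 1_{X\ge1}\big]\le C(e^{2\E X}-1)\le C/D.
\]
The terms with $|S|=k$ have total expectation
\[
\frac1{k!}\sum_{\bm y\in Y^k}\Delta g(\bm y)\sum_{\substack{i_1,\dots,i_k\\ \text{distinct}}}\prod_{l=1}^k\varphi_{y_l}(\vartheta_{i_l})
=\frac1{k!}\sum_{\bm y\in Y^k}\Delta g(\bm y)\sum_\pi m_\pi\prod_{B\in\pi}\tr\varphi_{\bm y_B}(L_f),
\]
by inclusion--exclusion on partitions. Each trace is at most $\E|\cP|\le C$. By \eqref{eq:taylor}, the Schwarz lemma and \eqref{eq:bessel}, replacing $\varphi_{\bm y_B}$ by $P_{\bm y_B}$ changes it by at most $e^{-D}$. The total change is at most $CD^Ke^{-D}\le C/D$. Now \eqref{eq:unb} and \eqref{eq:round} give \eqref{eq:bias}.

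\subsection*{Step 2: Fluctuations}
For $1\le2^j\le2D$, partition $[0,2)^c$ into $2^{jc}$ dyadic cubes, which we call the cubes of level $j$. On the grid, each $g\in\mathcal L$ is a combination of their indicators, with coefficients at most $C2^{-j}$ in modulus at level $j$. Hence
\begin{equation}\label{eq:dyadic}
\mathcal E:=\E\sup_{g\in\mathcal L}|\bar T(g)-\E\bar T(g)|\le\frac C{\sqrt N}\sum_j2^{-j}\sum_{Q\text{ of level }j}\|T(\mathbf 1_Q)\|_2.
\end{equation}
Suppose that a random signed measure $S$ satisfies $\|S(g)\|_2\le B\|g\|_\infty$ for all $g$, and is supported on a fixed set meeting $n_j$ cubes of level $j$. Taking $g=\sum_Q\pm\mathbf 1_Q$ and averaging over the signs gives $\sum_Q\|S(\mathbf 1_Q)\|_2^2\le B^2$. So
\begin{equation}\label{eq:signs}
\sum_{Q\text{ of level }j}\|S(\mathbf 1_Q)\|_2\le B\sqrt{n_j}.
\end{equation}

Apply Lemma \ref{lem:var}, with degree $C_1D$, to each pair $(k,\pi)$ in \eqref{eq:T}. The families are $(P_{\bm y_B})$ for $B\in\pi$. With $\Phi=\max_{\Omega_\rho}\sum_{y\in Y}|\varphi_y|$, their constants $M_i$ are at most $\Phi^{|B|}+C$ by \eqref{eq:taylor}. We obtain
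\begin{equation}\label{eq:Tnorm}
\|T(g)\|_2\le Ce^{CD^2/n}(1+\Phi)^K\|g\|_\infty.
\end{equation}
This holds for each $f$ in the class, and hence under $\mu_J$. On $[-2,2]$ we always have $\sum_y|\varphi_y|\le1$, so only the disc needs attention.

In case (A), take $\rho=\rho_0$, so that $d\rho^2\ge(1+\delta/2)a$. Then \eqref{eq:psi} and \eqref{eq:chi} give $\Phi\le C$. In case (B), take $\rho=2$, which gives $\Phi\le e^{CD}$. Since $c\ge3$, we have $\sum_j2^{j(c/2-1)}\le CD^{c/2-1}$. In both cases \eqref{eq:dyadic}--\eqref{eq:Tnorm} give
\begin{equation}\label{eq:fluct}
\mathcal E\le CN^{-1/2}D^{c/2-1}e^{CD^2/n}\,\Gamma.
\end{equation}

In case (C), take $a=1$ and $\rho=2/\sqrt d$, and use the finite rank form of Lemma \ref{lem:var}. Here $\Phi\le Ce^{5D\rho}$. Call a label \emph{far} if $y/D>\eta:=\rho+D^{-1/2}$. By \eqref{eq:psi}, the sum of $|\varphi_y|$ over the far labels is at most $Ce^{5D\rho}D^{-3/2}$ on the disc. Write $T=T'+T''$, where $T''$ collects the tuples in \eqref{eq:T} that contain a label that is not far. The argument for \eqref{eq:Tnorm} gives
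\[
\|T'(g)\|_2\le Ce^{CD^2/n}(1+e^{CD\rho}D^{-3/2})\|g\|_\infty,\qquad
\|T''(g)\|_2\le Ce^{CD^2/n+CD\rho}\|g\|_\infty.
\]
Since $K=c$, every subtuple occurring in $T''$ either has fewer than $c$ entries or contains a label that is not far. Thus $T''$ is supported on the slab $\{x_c\le\eta\}$, which meets at most $C2^{jc}(\eta+2^{-j})$ cubes of level $j$. Finally,
\[
\sum_j2^{j(c/2-1)}(\eta+2^{-j})^{1/2}\le CD^{c/2-1}(\eta^{1/2}+D^{-1/4})\le CD^{c/2-1}\min(d,D)^{-1/4}.
\]
So \eqref{eq:fluct} holds in case (C) as well.

Rational block models are dense in $L^2$ among kernels, and $\bth$ is continuous. The laws $H_{\hat J}$ available to Algorithm \ref{alg} therefore approximate $H_J$ arbitrarily well. By Kantorovich duality and the triangle inequality,
\[
W_1(\hat H,H_J)\le2\sup_{g\in\mathcal L}\Big|\bar T(g)-\int g\,dH_J\Big|+\frac1D.
\]
Together with \eqref{eq:bias} and \eqref{eq:fluct}, this proves Lemma \ref{lem:risk}. \done

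\subsection*{Step 3: The resolution}
Let $\varrho$ be the rate claimed in the case at hand, and let $\kappa_0$ be a small constant. If $\varrho>\kappa_0$, the upper bound is trivial. Otherwise let $D$ be the largest power of two not exceeding $\kappa_0/\varrho$. Then $D\le\kappa_0n$. By Lemma \ref{lem:risk}, it suffices to bound $V\Gamma^2$, where $V=D^cN^{-1}e^{2CD^2/n}$.

In case (B), $D\le\kappa_0\min(n,\log2N)$. So $V\Gamma^2\le(\log2N)^cN^{-1}(2N)^{C\kappa_0}\le C$.

In cases (A) and (C), $D^c\le N$ and $D^2\le\kappa_0^2nL$. Put $x=N/n^{c/2}$. If $x\le1$, then $L\le\log3$ and $V\le C$. If $x>1$, then $V\le L^{c/2}(2+x)^{C\kappa_0^2}/x\le C$. This settles case (A).

In case (C) we also have $D\le\kappa_0\sqrt d\log2N$, so $e^{CD/\sqrt d}\le(2N)^{C\kappa_0}$. If $\min(d,D)\ge N^{1/(4c)}$, then $\Gamma\le C$. Otherwise $D\le CN^{1/(4c)}\log2N$, and
\[
V\Gamma^2\le CN^{-3/4}(\log2N)^c(3N)^{C\kappa_0}\le C.
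\]
This proves all three upper bounds. \done

\section{Lower bounds}\label{app:lower}
We use the following form of Assouad's argument.

\begin{Lemma}\label{lem:assouad}
Let $x_1,\dots,x_M\in\R^c$ have mutual distances at least $4h$. For each $k$, let $J_{k,0}$ and $J_{k,1}$ be supported on kernels $f\in\cF$ with $|\bth(f)-x_k|\le h$. Suppose that
\[
W_1(H_{J_{k,0}},H_{J_{k,1}})\ge\Delta,\qquad\TV(\mu_{J_{k,0}},\mu_{J_{k,1}})\le\frac M{2N}.
\]
Then $\cR(\cF)\ge\Delta/4$.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{lem:assouad}.}
Choose a $1$-Lipschitz function $g_k$, vanishing at $x_k$, whose integrals under the two spectral laws differ by at least $\Delta$. Clip it between $\pm(2h-|x-x_k|)_+$. This does not change it within distance $h$ of $x_k$, and every sum $\sum_k\pm g_k$ is now $1$-Lipschitz. For $\sigma\in\{0,1\}^M$, put $J_\sigma=M^{-1}\sum_kJ_{k,\sigma_k}$. Then
\[
W_1(\hat H,H_{J_\sigma})\ge\sum_k\Big|\int g_k\,d(\hat H-H_{J_\sigma})\Big|.
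\]
Changing $\sigma_k$ moves $\int g_k\,dH_{J_\sigma}$ by at least $\Delta/M$, and moves the law of the sample by at most $1/2$ in total variation. The expectations of the $k$th term under these two hypotheses therefore add up to at least $\Delta/(2M)$. Average over $\sigma$ and sum over $k$. \done

\subsection*{Step 1: The term $N^{-1/c}$}
Steps 1 and 2 hold for every $d$, and their kernels lie in $\cF_{\tau,a}\cap\cF_c$. For Theorem \ref{thm:rank}, take $a=1/(2c)$ and $\tau=a/2$.

Fix a closed cube inside $\{a>x_1>\dots>x_c>\tau\}$. For $x$ in this cube, let $f_{x,t}$ be the block model with no edges between communities and with
\[
p_i=cx_i,\qquad\bm s=(1/c+t,\ 1/c-t,\ 1/c,\dots,1/c).
\]
For $|t|$ at most a small constant $h_0$, this kernel lies in both classes, and $\bth(f_{x,t})=x+t(p_1,-p_2,0,\dots,0)$. The vector multiplying $t$ has length between $c\tau$ and $1$. For $h\le h_0$, the cube contains $M\ge\kappa h^{-c}$ points at mutual distances at least $4h$.

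Take $h$ to be a small multiple of $N^{-1/c}$, so that $M\ge2N$. At each point, use the two kernels with $t=0$ and $t=h$. Lemma \ref{lem:assouad} gives $\cR\ge\kappa N^{-1/c}$.

\subsection*{Step 2: The terms $(nL)^{-1/2}$ and $1/n$}
Let $m\le n$ and $h=\kappa_1\sqrt{m/n}$, with $\kappa_1$ small. At each point $x$, let $t=hu$, where $u$ has one of the two laws in \eqref{eq:mm}. This gives $\Delta\ge\kappa/\sqrt{nm}$.

Given the community labels, the law of the graph does not depend on $t$. So it suffices to compare the laws of the labels. Their likelihood ratio with respect to $t=0$ is $\prod_v(1+ct\zeta_v)$, where $\zeta_v$ is $1$ in the first community, $-1$ in the second, and $0$ elsewhere. The $\zeta_v$ are independent and centered under $t=0$, with $\E(c\zeta_v)^2=2c$. The terms of degree at most $m$ in $t$ cancel between the two mixtures, so
\[
\TV^2\le\sum_{m<k\le n}\binom nk(2ch^2)^k\le\sum_{m<k\le n}(2ec\kappa_1^2)^k\le4^{-m}.
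\]
The sum is empty when $m=n$. Take $m=\min(n,\lceil C_2L\rceil)$. Since $M\ge\kappa(n/m)^{c/2}$, we have $\TV\le M/(2N)$ for a large constant $C_2$. Lemma \ref{lem:assouad} and Step 1 now give $\cR\ge\kappa\,\varepsilon_{N,n}$. This completes case (A).

\subsection*{Step 3: Two communities below the threshold}
Give $n_1$ vertices iid uniform signs $\zeta_v$, and join $v$ and $w$ with probability $p+b\zeta_v\zeta_w$. Put $\beta=b/\sqrt{p(1-p)}$ and $\bar A_{vw}=(A_{vw}-p)/\sqrt{p(1-p)}$. The likelihood ratio with respect to $b=0$ is
\[
\Psi(\beta)=\E_\zeta\prod_{v<w}(1+\beta\zeta_v\zeta_w\bar A_{vw})=\sum_E\beta^{|E|}\prod_{vw\in E}\bar A_{vw},
\]
where $E$ ranges over the edge sets in which every degree is even. The products are orthonormal under $b=0$. For complex $\beta$ with $n_1|\beta|^2<1$, it follows that
\[
\|\Psi(\beta)\|_2^2=\E_\zeta\prod_{v<w}(1+|\beta|^2\zeta_v\zeta_w)\le\E_\zeta\exp\Big(\frac{|\beta|^2}2\Big(\sum_v\zeta_v\Big)^2\Big)\le(1-n_1|\beta|^2)^{-1/2}.
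\]
Suppose that $b$ is affine in $u$, and that $n_1|\beta|^2$ is bounded away from $1$ from below for complex $|u|\le2$. By Cauchy's estimate, the coefficient of $u^k$ in $\Psi$ has $L^2$ norm at most $C2^{-k}$. The mixtures over the two laws in \eqref{eq:mm} then satisfy
\begin{equation}\label{eq:tvks}
\TV\le C2^{-m}.
\end{equation}

\emph{Case (C).} Use two equal communities, with kernel $1/2+\theta$ inside them and $1/2-\theta$ between them. Let $\theta=(1+u)/(8\sqrt d)$. Then $\bth(f)=(1/2,\theta,0,\dots,0)$, $p=\omega_n/2$ and $b=\omega_n\theta$. For $|u|\le2$ we have $n|\beta|^2\le4d|\theta|^2\le9/16$. Apply \eqref{eq:tvks} with $m=\lceil C\log2N\rceil$, and Lemma \ref{lem:assouad} with $M=1$. This gives $\cR(\cF_c)\ge\kappa/(\sqrt d\log2N)$. With Step 2, it proves Theorem \ref{thm:rank}.

\emph{Case (B).} Split $[0,1/2]$ into two equal communities, with kernel $2(a+\theta)$ inside them and $2(a-\theta)$ between them. Split $[1/2,1]$ into $c-2$ equal communities, each with internal density $2(c-2)a$. Let all other blocks vanish. Take $\theta=\tau+h(1+u)$ with a small constant $h$. Since $a\le1/(2c)$, this is a kernel in $\cF_{\tau,a}$, and $\bth(f)=(a,\dots,a,\theta)$.

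Reveal which vertices lie in $[0,1/2]$, and let $n_1$ be their number. Only the graph on these vertices depends on $u$, and it has $p=2a\omega_n$ and $b=2\theta\omega_n$. Except with probability $e^{-\kappa n}$, we have $n_1\le(1+h)n/2$. In that event, for $|u|\le2$,
\[
n_1|\beta|^2\le\frac{(1+h)\,d\,(\tau+3h)^2}{a(1-p)}.
\]
Here $d\le a/\tau^2$, so $p\le C/n$. The right side is thus at most $1-\delta/2$ when $h$ is small and $n$ exceeds a constant $n_0$. By \eqref{eq:tvks}, the two mixtures satisfy $\TV\le C2^{-m}+e^{-\kappa n}$.

If $n>n_0$ and $\log4N\le\kappa n$, take $m=\lceil C\log2N\rceil$. Lemma \ref{lem:assouad} with $M=1$ gives $\cR\ge\kappa/\log2N$. Otherwise $1/\log2N\le C/n$, and the bound $\cR\ge\kappa/n$ from Step 2 suffices. That bound holds in all cases, so Theorem \ref{thm:KS} follows. \done

\end{document}
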